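# A Short Proof of the Céa-Falk Error Estimate for Strongly Monotone Variational Inequalities of the Second Kind

Claude

*Autonomous unpublished manuscript*

We give a short proof of Ovcharova's Céa-Falk estimate for strongly monotone operators that are Lipschitz continuous on bounded sets. A reflection of the exact solution replaces the a priori bounds and the absorption argument. The original requirement that the discrete functionals approximate the given one is used in a weak, explicit form: they are bounded above along some bounded family of admissible elements. For a $p$-Laplacian obstacle problem with friction in a polygon, with $p>2$ and a $W^{2,p}$ solution, we obtain the order $h^{1/p}$ for linear elements on regular meshes fitted to the data.

## 1. Introduction

Céa's lemma [4] bounds the error of a Galerkin method by the distance from the exact solution to the trial space. Falk [6] found its counterpart for variational inequalities with a bilinear form, where the discrete constraint set need not lie in the continuous one. For monotone operators of power growth the argument is completed by Young's inequality [5, 8], and Gwinner [9] reached general moduli of monotonicity by means of the Fenchel conjugate. Ovcharova [12, Theorem 2.1] extended Gwinner's estimate to inequalities of the second kind in which the nonsmooth functional is discretized as well.

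The proof in [12] applies the Lipschitz condition to $Au-Au_h$, where $u$ is the exact solution and $u_h$ the discrete one. Since the operator $A$ is Lipschitz only on bounded sets, both solutions are first confined to a fixed ball. This step uses an affine minorant of the convex functional, a uniform lower bound for its discretizations, and the inverse of a function attached to the modulus of monotonicity. The error then appears on both sides of the estimate and is absorbed by a rescaled Fenchel inequality. Related later estimates [7, 10] also use a Lipschitz bound followed by absorption. One may instead estimate $u_h-v_h$ for a trial element $v_h$ and finish with the triangle inequality, as is done for linear operators in [1]. For a general convex modulus $\varphi$, however, this leads to $\varphi(\frac12\|u-u_h\|)$ rather than $\varphi(\|u-u_h\|)$.

Here we compare $u_h$ with two points, namely $u$ and its reflection $2v_h-u$. Monotonicity then eliminates $Au_h$, so there is no ball to find and nothing to absorb. Convexity, lower semicontinuity and lower bounds for the functionals are not used. The hypothesis of [12] that the discrete functionals approximate the given one is informal there. We state it as condition (a3) below, which the proof in [12] also uses and which cannot be omitted.

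The addition of the two variational inequalities is Falk's idea, and the use of the conjugate is Gwinner's. Testing monotonicity at an auxiliary point goes back to Minty [11]. The lower bound obtained in this way is a quantitative form of the known fact that operators with a superlinear modulus of monotonicity have the Brézis-Haraux property, see [3] and [2, Chapter 25]. Our contribution is to use this bound at the reflected point.

Section 2 proves the abstract estimate from the definitions. Section 3 treats the friction problem of [12] and improves the order $h^{1/(2p)}$ stated there to $h^{1/p}$.

## 2. The abstract error estimate by reflection

Let $(V,\|\cdot\|)$ be a real normed space with dual $(V^*,\|\cdot\|_*)$, and let $A:V\to V^*$ and $f\in V^*$. Let $K$ and $K_h$ be subsets of $V$, and let $j:K\to\mathbb R\cup\{+\infty\}$ and $j_h:K_h\to\mathbb R\cup\{+\infty\}$. Suppose that $u\in K$ and $u_h\in K_h$ solve

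$$\langle Au-f,v-u\rangle+j(v)-j(u)\ge0\qquad\forall v\in K,\tag{1}$$

$$\langle Au_h-f,v_h-u_h\rangle+j_h(v_h)-j_h(u_h)\ge0\qquad\forall v_h\in K_h.\tag{2}$$

As usual, this includes the finiteness of $j(u)$ and $j_h(u_h)$. We make three assumptions.

**(a1)** On each ball $\{\|x\|\le r\}$ the operator $A$ has a Lipschitz constant $C(r)>0$.

**(a2)** There is a function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)/t\to\infty$ as $t\to\infty$ such that
$$\langle Ax-Ay,x-y\rangle\ge\varphi(\|x-y\|)\qquad\forall x,y\in V.$$

**(a3)** There are $z_h\in K_h$ with $\sup_h\|z_h\|<\infty$ and $\sup_h j_h(z_h)<\infty$.

Conditions (a1) and (a2) follow from (i1) and (i2) of [12]. Condition (a3) replaces the assumptions made there that $K$ and all $K_h$ share a point $u_0$ and that $j_h$ approximates $j$. The a priori bound for $u_h$ in [12] rests on a bound for $j_h(u_0)$ independent of $h$, which is (a3) with $z_h=u_0$. See also Remark 2.2.

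The Fenchel conjugate
$$\varphi^*(s)=\sup_{t\ge0}\{st-\varphi(t)\},\qquad s\ge0,$$
is nondecreasing. It is finite because $\varphi$ is nonnegative and superlinear, and it is nonnegative because (a2) forces $\varphi(0)=0$. For $v\in K$ and $v_h\in K_h$ we abbreviate
$$d_h(v)=\langle Au-f,v-u_h\rangle+j(v)-j_h(u_h),$$
$$e_h(v_h)=\langle Au-f,v_h-u\rangle+j_h(v_h)-j(u),$$
and we write $t^+=\max\{t,0\}$.

**Theorem 2.1.** *Under (a1)–(a3) there is a constant $c>0$, independent of $h$, such that*

$$\varphi(\|u-u_h\|)\le2d_h(v)+2e_h(v_h)^++\varphi^*(c\|u-v_h\|)\qquad\forall v\in K,\ v_h\in K_h.\tag{3}$$

*In particular, if $V$ is embedded in a normed space $G$ and $Au-f\in G^*$, then*

$$\begin{aligned}\varphi(\|u-u_h\|)\le2\Big\{&\inf_{v\in K}\big(\|Au-f\|_{G^*}\|v-u_h\|_G+|j_h(u_h)-j(v)|\big)\\
+&\inf_{v_h\in K_h}\big(\varphi^*(c\|u-v_h\|)+\|Au-f\|_{G^*}\|u-v_h\|_G+|j(u)-j_h(v_h)|\big)\Big\}.\end{aligned}\tag{4}$$

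Inequality (4) is the estimate of [12, Theorem 2.1], with $c_1=2$ and $c_2=c$.

**Proof.** The sum of (1) and (2) reads
$$\langle Au_h-Au,u_h-v_h\rangle\le d_h(v)+e_h(v_h).$$
Put $w=2v_h-u$, so that $2(u_h-v_h)=(u_h-u)+(u_h-w)$. By (a2) and the definition of $\varphi^*$,

$$\begin{aligned}2\langle Au_h-Au,u_h-v_h\rangle
&=\langle Au_h-Au,u_h-u\rangle+\langle Au_h-Aw,u_h-w\rangle+\langle Aw-Au,u_h-w\rangle\\
&\ge\varphi(\|u_h-u\|)+\varphi(\|u_h-w\|)-\|Aw-Au\|_*\|u_h-w\|\\
&\ge\varphi(\|u_h-u\|)-\varphi^*(\|Aw-Au\|_*).\end{aligned}$$

Hence, for all $v\in K$ and $v_h\in K_h$,

$$\varphi(\|u-u_h\|)\le2d_h(v)+2e_h(v_h)+\varphi^*\big(\|A(2v_h-u)-Au\|_*\big).\tag{5}$$

By (a1) and (a3), the choice $v_h=z_h$ gives $\varphi(\|u-u_h\|)\le2d_h(v)+M$, with $M$ independent of $h$ and $v$. Set
$$c=\max\{2C(\|u\|+2),\ M+\varphi(1)\}.$$
If $\|u-v_h\|\le1$, then $\|A(2v_h-u)-Au\|_*\le c\|u-v_h\|$ by (a1), and (5) gives (3). If $\|u-v_h\|>1$, then $M\le c-\varphi(1)\le\varphi^*(c\|u-v_h\|)$, and (3) holds again. To obtain (4), bound each term of $d_h$ and $e_h$ by its absolute value, use the norm of $G^*$, and take the infima. $\square$

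**Remark 2.2.** Condition (a3) holds whenever the second infimum in (4) is bounded in $h$ for some $c>0$. Indeed, if that infimum is less than $B$ for all $h$, there are $z_h\in K_h$ with $c\|u-z_h\|-\varphi(1)\le B$ and $j_h(z_h)\le j(u)+B$. So (a3) excludes only families for which the right-hand side of (4) is unbounded.

With no link between $j_h$ and $j$, the estimate is false. Take $V=G=K=K_h=\mathbb R$, $Ax=x^3$, $\varphi(t)=t^4/4$, $f=0$ and $j=0$. Let $j_h$ be $0$ at $1/h$ and $+\infty$ elsewhere. Conditions (i1)–(i4) of [12] hold, and $u=0$, $u_h=1/h$. The left-hand side of (4) is $h^{-4}/4$, while the two infima are $0$ and $\frac34(c/h)^{4/3}$. No choice of constants works as $h\to0$.

**Remark 2.3.** Inequality (5) uses only (a2). If (a3) holds with $z_h$ independent of $h$, then $M$ is finite without (a1). In that case (a1) can be replaced by a condition at the single point $u$: there are $L,\delta>0$ with $\|Aw-Au\|_*\le L\|w-u\|$ whenever $\|w-u\|\le2\delta$. One separates the two cases at $\|u-v_h\|=\delta$ and takes $c=\max\{2L,(M+\varphi(1))/\delta\}$.

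## 3. Application to linear finite elements for an obstacle problem with friction

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. Its boundary is $\Gamma=\overline\Gamma_u\cup\overline\Gamma_c\cup\overline\Gamma_F$, with nonempty, disjoint, relatively open parts. Let $p>2$ and $\rho\ge0$, and let $\chi\in H^2(\Omega)$ satisfy $\chi\le0$ on $\Gamma_c$. Put
$$V=\{v\in W^{1,p}(\Omega):v=0\text{ on }\Gamma_u\}\subset C(\overline\Omega),\qquad K=\{v\in V:v\ge\chi\text{ on }\Gamma_c\}.$$
Writing $S(\xi)=|\xi|^{p-2}\xi$ for both scalars and vectors, we consider (1) with
$$\langle Av,w\rangle=\int_\Omega\big(S(\nabla v)\cdot\nabla w+\rho S(v)w\big)\,dx,\qquad j(v)=\int_{\Gamma_c}g|v|\,ds,$$
$$\langle f,v\rangle=\int_\Omega f_0v\,dx+\int_{\Gamma_F}f_1v\,ds.$$
Here $0\le g\in L^\infty(\Gamma_c)$, $f_0\in L^1(\Omega)$ and $f_1\in L^1(\Gamma_F)$.

Let $\{\mathscr T_h\}$ be a shape-regular family of triangulations with mesh size $h\le1$. We assume that $\overline\Gamma_u$ and $\overline\Gamma_c$ are unions of edges and that $g$ is constant on each edge in $\overline\Gamma_c$. Let $V_h\subset V$ be the space of continuous piecewise linear functions vanishing on $\Gamma_u$, and let $\pi_h$ denote nodal interpolation. In (2) we take
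$$K_h=\{v_h\in V_h:v_h\ge\chi\text{ at all nodes in }\overline\Gamma_c\},\qquad j_h(v_h)=\int_{\Gamma_c}g\,\pi_h|v_h|\,ds.$$
Thus $j_h$ is the trapezoidal rule for $j$. From now on $C$ denotes positive constants independent of $h$.

We use the interpolation estimates [5, Theorem 3.1.6]

$$\|z-\pi_hz\|_{1,p}\le Ch\|z\|_{2,p},\qquad\|z-\pi_hz\|_\infty\le Ch\|z\|_{2,2},\tag{6}$$

valid for $z\in W^{2,p}(\Omega)$ and $z\in H^2(\Omega)$, respectively. We also use the pointwise inequalities (see [8] or [5, Section 5.3])
$$|S(\xi)-S(\eta)|\le C(|\xi|+|\eta|)^{p-2}|\xi-\eta|,\qquad(S(\xi)-S(\eta))\cdot(\xi-\eta)\ge C^{-1}|\xi-\eta|^p.$$
The first of these and Hölder's inequality give
$$\|Av-Aw\|_*\le C(\|v\|_{1,p}+\|w\|_{1,p})^{p-2}\|v-w\|_{1,p},$$
and hence (a1). The second, with the Friedrichs inequality $\|v\|_{1,p}\le C\|\nabla v\|_{L^p}$ on $V$, gives (a2) with $\varphi(t)=\alpha t^p$ for some $\alpha>0$. Consequently $\varphi^*(s)$ is a constant multiple of $s^{p/(p-1)}$. Condition (a3) holds with $z_h=0$.

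**Theorem 3.1.** *In the setting of this section, let $u$ and $u_h$ solve (1) and (2), and suppose that $u\in W^{2,p}(\Omega)$. Then there is a constant $C$, independent of $h$, such that*
$$\|u-u_h\|_{1,p}\le Ch^{1/p}.$$

**Proof.** Since $p>2$, the gradient of $u$ is bounded and $S$ is of class $C^1$. Therefore $\sigma=S(\nabla u)$ belongs to $W^{1,p}(\Omega)^2$. With $n$ the outer normal, Green's formula gives
$$\langle Au,w\rangle=\int_\Omega(\rho S(u)-\operatorname{div}\sigma)w\,dx+\int_\Gamma(\sigma\cdot n)w\,ds,$$
and so

$$|\langle Au-f,w\rangle|\le C\|w\|_\infty\qquad\forall w\in V.\tag{7}$$

We first choose $v$ in (3). Let $\varepsilon=\|\chi-\pi_h\chi\|_\infty$, which is at most $Ch$ by (6), and put
$$v=u_h+\min\{\varepsilon,(u-u_h)^+\}\in V.$$
On $\Gamma_c$ we have $u_h\ge\pi_h\chi\ge\chi-\varepsilon$, hence $v\ge\min\{u_h+\varepsilon,u\}\ge\chi$. Thus $v\in K$ and $\|v-u_h\|_\infty\le\varepsilon$. The function $|u_h|$ is convex on each edge, so $j(u_h)\le j_h(u_h)$. Together with (7) this yields
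$$d_h(v)\le C\varepsilon+j(v)-j(u_h)\le Ch.$$

Next choose $v_h=\pi_hu\in K_h$. The functions $|v_h|$ and $|u|$ agree at the nodes, and $|u|$ oscillates by at most $h\|\nabla u\|_\infty$ on each edge. Hence, by (6) and (7),
$$|e_h(v_h)|\le C\|\pi_hu-u\|_\infty+\int_{\Gamma_c}g\,\big|\pi_h|u|-|u|\big|\,ds\le Ch.$$
Finally, $\|u-v_h\|_{1,p}\le Ch$ by (6). Now (3) gives
$$\alpha\|u-u_h\|_{1,p}^p\le C\big(h+h^{p/(p-1)}\big)\le Ch.\qquad\square$$

The gain over [12, Theorem 3.1] comes from keeping the sign in $d_h$. The trapezoidal rule overestimates $j(u_h)$, so the quadrature error at $u_h$ never has to be bounded. We do not claim that the order $1/p$ is optimal.
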